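# Bounded and exponential gains from sandwich steps in Bayesian regression with generalized double Pareto priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pal, Khare and Hobert (2017) compare three Markov chains for linear regression with a generalized double Pareto prior and unknown error variance: a three-block Gibbs sampler, a two-block Gibbs sampler and a Haar sandwich chain. We study how much a sandwich step can gain in this model, and find that the answer depends drastically on the group action. With $n$ observations, $p\ge3$ predictors and any data giving a proper posterior, their step multiplies the spectral gap by at most $7/4+\{(n+2\alpha)/(p-2)\}^{1/2}$, where $\alpha$ is the shape of the variance prior. All three chains can be trapped by the error variance. For designs with $n>p$ and condition number below a prior-dependent bound, we identify the critical value of $n/p$ above which their worst-case gaps stay bounded away from zero. Below it these gaps vanish, exponentially in $p$ when the prior scale is small. We then construct a second one-parameter sandwich step, which rescales both layers of the prior. For well-conditioned designs, a large fixed $n/p$, a small enough prior scale, and Gaussian data with a positive fraction of strong signals of comparable size, the three existing chains have exponentially small gaps with high probability. The gap of the new chain is bounded away from zero on the same data if the design is nearly orthogonal, or if every coefficient is at least a large multiple of $\sqrt p$.

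**Keywords and phrases:** Bayesian shrinkage, convergence complexity, data augmentation, sandwich algorithm, spectral gap.

## 1. Introduction

Let $y\in\mathbb R^n$ be a response vector and $X$ an $n\times p$ design matrix. The generalized double Pareto model of Armagan, Dunson and Lee (2013) is

$$
\begin{aligned}
y\mid\beta,\sigma^2&\sim N_n(X\beta,\sigma^2I), & \beta\mid\sigma^2,\tau&\sim N_p(0,\sigma^2D_\tau),\\
\tau_j\mid\lambda_j&\sim \mathrm{Exp}(\lambda_j^2/2), & \lambda_j&\sim\mathrm{Gamma}(\zeta,\eta),\\
\sigma^2&\sim\text{Inverse-Gamma}(\alpha,\xi).
\end{aligned}\tag{1}
$$

Here $D_\tau=\mathrm{diag}(\tau)$, the pairs $(\tau_j,\lambda_j)$ are independent, $\zeta,\eta>0$ and $\alpha,\xi\ge0$. The entries of $\theta=\beta/\sigma$ have prior density

$$\pi_0(t)=\frac{\zeta}{2\eta}\Big(1+\frac{|t|}{\eta}\Big)^{-1-\zeta}.$$

We write $u=(\tau,\lambda)$ and $\nu=n+2\alpha$.

Three Markov chains for $(\beta,\sigma^2)$ have been proposed. The three-block chain $\tilde\Phi$ of Armagan, Dunson and Lee updates $u$, $\beta$ and $\sigma^2$ in turn. The two-block chain $\Phi$ of Pal, Khare and Hobert (2017) updates $u$ and then $(\beta,\sigma^2)$. Their sandwich chain $\Phi^*$ inserts between these two draws the Haar PX-DA move (Liu and Wu, 1999; Hobert and Marchev, 2008) for the action

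$$(\tau,\lambda)\mapsto(g\tau,\lambda),\qquad g>0.\tag{2}$$

They prove that $\Phi$ and $\Phi^*$ are trace class when $X$ has full column rank and $y$ is outside its column space, and that $\tilde\Phi$ is never Hilbert–Schmidt. By Khare and Hobert (2011), the eigenvalues of $\Phi^*$ then lie below those of $\Phi$, at least one of them strictly.

These results do not say how large the improvement is, or whether any of the chains is fast when $p$ is large. In particular, they leave open whether a univariate sandwich step can turn a slow sampler into a fast one. We obtain the following answers.

*The step (2) has a bounded effect.* For every design and response with a proper posterior, including the case $p>n$, it multiplies the Dirichlet form by at most $7/4+\{\nu/(p-2)\}^{1/2}$, provided $p\ge3$ (Theorem 1). This limits its effect on every eigenvalue and every asymptotic variance. When $n\asymp p$, the three chains have gaps of the same order.

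*The error variance creates a bottleneck with a sharp threshold.* For $n>p$ and designs satisfying the condition number bound (7), there is a critical ratio $r_*$. The worst-case gaps stay bounded away from zero when $n/p\to r>r_*$, and tend to zero when $1<r<r_*$. For small $\eta$ the decay is exponential (Theorem 2). This happens even for orthogonal designs, where $\Phi$ and $\Phi^*$ are trace class.

*Another action can remove the bottleneck.* Let $\Phi^\circ$ be the Haar sandwich chain for

$$(\tau,\lambda)\mapsto(g^2\tau,\lambda/g),\qquad g>0.\tag{3}$$

Suppose the design is well conditioned, $p$ is large and $\nu/p\ge r>2(1+\zeta)$. Then, for every response with positive residual, $\Phi^\circ$ has no trap in which $\sigma^2$ is far from its least squares estimate (Theorem 3). We deduce an exponential separation for Gaussian data with strong signals, small $\eta$ and $n/p\to r\ge5+2\zeta$. The gaps of $\tilde\Phi$, $\Phi$ and $\Phi^*$ are at most $e^{-cp}$, while that of $\Phi^\circ$ is at least $c$ (Theorem 4). The lower bound is proved for nearly orthogonal designs with any fixed fraction of signals, and for all well-conditioned designs when every coefficient is at least a large multiple of $\sqrt p$. We do not prove it for sparse signals with general designs.

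The trace class analysis has been carried out for other shrinkage priors by Rajaratnam et al. (2019), Zhang, Khare and Xing (2019) and Jin and Tan (2021). Polynomial mixing bounds for Bayesian lasso samplers are due to Lee and Zhang (2024) and Cui and Qin (2025). They rest on log-concavity, which fails for $\pi_0$. Hobert, Roy and Robert (2011) obtain large gains from a sandwich step in mixture models, where the group is an exact symmetry of the posterior. The modes connected by (3) are not related by a symmetry.

At fixed $\sigma^2$ we use the Gaussian decomposition of Bauerschmidt and Bodineau (2019). Montanari and Wu (2024) and Bruna and Han (2024) applied it to regression with known variance, and (7) is their condition. Theorem 2 shows that this condition does not suffice for the Gibbs samplers once the variance is unknown.

Section 2 contains two lemmas on spectral gaps. Section 3 compares the existing chains, and Section 4 locates the threshold. The new chain is constructed in Section 5, and Section 6 proves the separation. Appendix A lists the densities we need, and Appendix B treats the posterior at fixed variance.

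## 2. Spectral gaps and Dirichlet forms

Let $\pi$ be the joint posterior of $(\beta,\sigma^2,u)$, assumed proper, and put $s=-\log\sigma$. Let $\tilde K,K,K^*,K^\circ$ be the operators of the four chains on the mean-zero, square-integrable functions of $(\beta,\sigma^2)$. For each of them, set $\mathrm{gap}(\cdot)=1-\|\cdot\|$.

A Haar PX-DA move redraws $u$ from its posterior law given its orbit. Let $O^*$ and $O^\circ$ be the orbits of $u$ under (2) and (3). The operators $K,K^*,K^\circ$ are positive and self-adjoint, with Dirichlet forms

$$\mathcal E(f)=E\,\mathrm{Var}(f\mid u),\qquad \mathcal E^*(f)=E\,\mathrm{Var}(f\mid O^*),\qquad \mathcal E^\circ(f)=E\,\mathrm{Var}(f\mid O^\circ)$$

(Liu, Wong and Kong, 1994; Hobert and Marchev, 2008). Each gap is the infimum of the corresponding form over $\mathrm{Var}f=1$. Clearly $\mathcal E\le\mathcal E^*$ and $\mathcal E\le\mathcal E^\circ$.

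The inequality of Brascamp and Lieb (1976) states that $\mathrm{Var}\,h\le E[\nabla h^T(\nabla^2U)^{-1}\nabla h]$ under a density $e^{-U}$ on a convex set with $\nabla^2U\succ0$. The first lemma combines it with the Cramér–Rao inequality.

**Lemma 1** *Let the law of $Y$ given $W=w$ be a smoothly parametrized exponential family with Fisher information $\mathcal I(w)$. Suppose that one of the following holds for a constant $B$.*

*(i) $W$ has density $e^{-U}$ on a convex set, $\nabla^2U\succ0$ and $\mathcal I\preceq B\nabla^2U$.*

*(ii) $W$ has density $e^{H}$ on an interval, and for some $k\ge0$ we have $kH'-H''-k^2>0$ and $\mathcal I\le B(kH'-H''-k^2)$.*

*Then, for all square-integrable $f$ and $\phi$,*

$$\mathrm{Var}f(Y)\le(1+B)E\,\mathrm{Var}(f(Y)\mid W),\qquad \mathrm{Var}\,\phi(W)\le(1+B)E\,\mathrm{Var}(\phi(W)\mid Y).$$

*Proof:* Assume (i). It suffices to treat bounded $f$. The gradient of $h(w)=E[f\mid W=w]$ is the conditional covariance of $f$ with the score. Hence $\nabla h\nabla h^T\preceq\mathrm{Var}(f\mid w)\,\mathcal I(w)$, and the Brascamp–Lieb inequality gives $\mathrm{Var}\,h\le B\,E\,\mathrm{Var}(f\mid W)$. This is the first claim. It says that the squared maximal correlation of $W$ and $Y$ is at most $B/(1+B)$, so the second follows by symmetry.

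Under (ii) with $k=0$, condition (i) holds. If $k>0$, pass to $t=e^{kw}$. The negative log density of $t$ has second derivative $(kH'-H''-k^2)/(kt)^2$, and the Fisher information becomes $\mathcal I/(kt)^2$. So (i) holds for $t$. □

The second lemma separates $s$ from the other variables. It is a simple case of a gap decomposition; see Qin (2025) for general results of this kind.

**Lemma 2** *Under any joint law of $(\beta,s,u)$, suppose that for all $f=f(\beta,s)$ and $\phi=\phi(s)$,*

$$E\,\mathrm{Var}(f\mid s)\le C_1E\,\mathrm{Var}(f\mid s,u),\qquad \mathrm{Var}\,\phi\le C_2E\,\mathrm{Var}(\phi\mid\beta,u).$$

*Then $\mathrm{Var}f\le\{C_1+2C_2(1+C_1)\}\,E\,\mathrm{Var}(f\mid u)$.*

*Proof:* Define $\mathcal E$ under the given law, and put $\phi=E[f\mid s]$. Then $\|f-\phi\|^2\le C_1\mathcal E(f)$ and

$$\mathrm{Var}\,\phi\le C_2\mathcal E(\phi)\le2C_2\{\mathcal E(f)+\|f-\phi\|^2\}.$$

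Add the two bounds. □

## 3. Comparison of the two-block, three-block and sandwich chains

This section makes no assumption on the rank or conditioning of $X$.

**Theorem 1** *Suppose that the posterior is proper.*

*(a) If $p\ge3$, then $\mathcal E\le\mathcal E^*\le\Lambda\mathcal E$, where*

$$\Lambda=\max_{0\le t\le p,\ 0\le x\le1}\frac{p-2+2t+2\nu x}{p-2+t+\nu x^2}\ \le\ \frac74+\sqrt{\frac{\nu}{p-2}}.\tag{4}$$

*(b) If $\nu>2$, then*

$$\frac{\nu-2}{2(\nu+p-2)}\,\mathrm{gap}(K)\le\mathrm{gap}(\tilde K)\le2\,\mathrm{gap}(K),$$

*and $\|\tilde K^m\|\ge1-2m\,\mathrm{gap}(K)^{1/2}$ for every $m\ge1$.*

*Proof:* (a) We apply Lemma 1 on each orbit. The point is that the curvature of the posterior along an orbit controls the Fisher information, whatever the data.

Fix an orbit $\{(e^v\tau^0,\lambda):v\in\mathbb R\}$. At $\tau=e^v\tau^0$ put $S=\frac12\sum_j\lambda_j^2\tau_j$ and $M=\sum_j\theta_j^2/\tau_j$. By (A.1), including the Jacobian $e^{pv}$, the density of $(\beta,s,v)$ given the orbit depends on $v$ through $\exp(pv/2-S-M/2)$. The Fisher information of $(\beta,s)$ about $v$ is therefore $\mathcal I=\mathrm{Var}(M\mid u)/4$. The log density $H_*$ of $v$ satisfies

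$$H_*'=\tfrac p2-S+\tfrac12E[M\mid u],\qquad H_*''=-S-\tfrac12E[M\mid u]+\mathcal I.\tag{5}$$

Let $d_1,\dots,d_p$ be the eigenvalues of $D_\tau^{1/2}X^TXD_\tau^{1/2}$, and put $a_i=1/(1+d_i)$. If $d_i>0$, let $\tilde y_i$ be the coordinate of $y$ along the corresponding left singular vector of $XD_\tau^{1/2}$. Otherwise put $\tilde y_i=0$. Given $(u,\sigma)$, the coordinates of $D_\tau^{-1/2}\theta$ in the eigenbasis are independent normals. Their variances are $a_i$ and their squared means are $a_i(1-a_i)\tilde y_i^2/\sigma^2$.

With $\Delta$ as in Appendix A, put

$$b_i=a_i\tilde y_i^2/\Delta,\qquad t=\sum_ia_i,\qquad x=\sum_ib_i(1-a_i).$$

Since $\sum b_i\le1$, we have $0\le x\le1$ and $\sum b_i(1-a_i)^2\ge x^2$. Given $u$, the variable $\Delta/\sigma^2$ is $\chi^2_\nu$. Hence $E[M\mid u]=t+\nu x$ and

$$\mathrm{Var}(M\mid u)=2\sum_ia_i^2+4\nu\sum_ib_ia_i(1-a_i)+2\nu x^2\le2t+4\nu x-2\nu x^2.$$

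Together with (5), this gives

$$2\mathcal I\le t+2\nu x-\nu x^2,\qquad 2(H_*'-H_*''-1)\ge p-2+t+\nu x^2.\tag{6}$$

Thus Lemma 1(ii) holds with $k=1$ and $B=\Lambda-1$. Averaging over orbits gives $\mathcal E^*\le\Lambda\mathcal E$. Finally, the ratio in (4) is at most

$$1+\frac{t}{p-2+t}+\frac{2\nu x}{p-2+\nu x^2}\le1+\frac34+\sqrt{\frac\nu{p-2}}.$$

(b) Given $u$, the log density of $s$ is $\nu s-\Delta e^{2s}/2$ up to a constant, and $\beta$ carries Fisher information $2p$ about $s$. By Lemma 1(ii) with $k=2$, the squared maximal correlation of $\beta$ and $s$ given $u$ is at most $p/(\nu+p-2)$. This is the rate found for conjugate regression by Rajaratnam and Sparks (2015).

Let $f$ have mean zero and norm one. Put $h=E[f\mid u]$ and $Pf=E[\,E[f\mid\beta,u]\mid s,u]$, so that $\tilde Kf=E[Pf\mid\beta,s]$. Then $Pf=h+P(f-h)$. The last term is orthogonal to all functions of $u$, and its squared norm is at most $p\,\mathcal E(f)/(\nu+p-2)$. It follows that

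$$\|\tilde Kf\|^2\le1-\frac{\nu-2}{\nu+p-2}\mathcal E(f),\qquad \langle f,\tilde Kf\rangle\ge1-2\mathcal E(f),\qquad\|\tilde Kf-f\|\le2\mathcal E(f)^{1/2}.$$

These give the three assertions, the last by telescoping. □

**Corollary 1** *Under the assumptions of Theorem 1(a), $\mathrm{gap}(K)\le\mathrm{gap}(K^*)\le\Lambda\,\mathrm{gap}(K)$. If $K$ is compact, the ordered eigenvalues satisfy $1-e_i(K^*)\le\Lambda\{1-e_i(K)\}$ for every $i$. The integrated autocorrelation times $\varsigma$ and $\varsigma^*$ of any nonconstant square-integrable function under $\Phi$ and $\Phi^*$ satisfy $1+\varsigma\le\Lambda(1+\varsigma^*)$.*

*Proof:* Use the min-max principle, and the identity $(1+\varsigma)/2=\sup_h\{2\langle f,h\rangle-\mathcal E(h)\}$ for standardized $f$. □

**Remark 1** In the first simulation of Pal, Khare and Hobert (2017), $\nu=15$ and $p=26$, so $\Lambda<1.70$. Their two estimates of effective sample size give $1.62$ and $1.89$ for $(1+\varsigma)/(1+\varsigma^*)$. The second must be an overestimate, but both suggest that the bound is nearly attained there.

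**Remark 2** The proof does not use the prior on $\lambda$, so Theorem 1 also holds for the Bayesian lasso. Moreover, (6) shows that the density of $g$ in the step (2) is log-concave for every design. General-purpose log-concave generators can therefore be used to draw it.

## 4. A sharp threshold for the variance bottleneck

From now on $n>p$, and $X$ belongs to the class $\mathcal D(\kappa)$ of designs for which $A=X^TX$ satisfies $\kappa^{-1}I\preceq A\preceq I$. The upper bound is a normalization, since dividing $X$ by a constant and multiplying $\eta$ by it only rescales the chains. Thus $\eta$ measures the prior scale relative to the standard errors of the least squares estimate $\hat\beta$. We assume that

$$R=\|y-X\hat\beta\|^2+2\xi>0,$$

which makes the posterior proper. The hyperparameters are fixed as $p$ grows.

Let $L$ be the supremum over $x$ of the posterior variance of $\theta\sim\pi_0$ given one observation $x\sim N(\theta,1)$. It is finite by Proposition B1. In this section we assume that

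$$\delta:=1-(1-\kappa^{-1})L>0.\tag{7}$$

For $z\in\mathbb R^p$ define

$$m_A(z)=\int e^{-(\theta-z)^TA(\theta-z)/2}\prod_j\pi_0(\theta_j)\,d\theta,$$

$$\psi_A(z)=-\frac1p\,\partial_s\log m_A(e^sz)\big|_{s=0},\qquad\dot\psi_A(z)=\partial_s\psi_A(e^sz)\big|_{s=0}.$$

Up to a constant, the log posterior density of $s$ is

$$H(s)=\nu s-\tfrac12Re^{2s}+\log m_A(e^s\hat\beta).\tag{8}$$

Let $\mathcal S\subset\mathbb R^2$ be the closure of the set of pairs $(\psi_A(z),\dot\psi_A(z))$, over all $p$, all $\kappa^{-1}I\preceq A\preceq I$ and all $z$. A direct sum of two instances averages their pairs in proportion to their dimensions, so $\mathcal S$ is convex. It is compact by (A.5) and Proposition B2. It contains $(0,0)$, from $z=0$, and $(1+\zeta,0)$, by Proposition B1(c). Define

$$r_*=\max\{\psi-\dot\psi/2:\ (\psi,\dot\psi)\in\mathcal S,\ \dot\psi\le0\}\in[1+\zeta,\infty).$$

For $\kappa=1$, the set $\mathcal S$ is the closed convex hull of the single curve $(\psi_1(x),x\psi_1'(x))$, where $\psi_1(x)=-xm_1'(x)/m_1(x)$.

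**Theorem 2** *Assume (7), and let $p\to\infty$ with $n/p\to r\in(1,\infty)$. Let $\gamma_{n,p}$ be the infimum of the gap of any one of $\tilde K,K,K^*$ over $X\in\mathcal D(\kappa)$ and all $y$ with $R>0$.*

*(a) If $r>r_*$, then $\liminf\gamma_{n,p}>0$.*

*(b) If $r<r_*$, then $\gamma_{n,p}=O(1/p)$. If also $\mathcal S$ contains a point with $\dot\psi<0$, then $\gamma_{n,p}\le e^{-cp}$ for some $c>0$ and all large $p$.*

**Remark 3** The additional condition in (b) holds for all small $\eta$. Indeed, $\psi_1(x)\to x^2$ as $\eta\to0$ with $x$ fixed, whereas $\psi_1(x)\to1+\zeta$ as $x\to\infty$ with $\eta$ fixed. So $\psi_1$ is not monotone on $(0,\infty)$. Taking its maximizer shows also that $r_*\to\infty$ as $\eta\to0$.

We first show that a valley in $H$ slows the two-block chain, however unequal the masses on its two sides. This does not require (7).

**Lemma 3** *Suppose that $H'(s_1)\le-\varepsilon\nu$ and $H'(s_2)\ge\varepsilon\nu$ for some $s_1<s_2$ and $\varepsilon\in(0,1)$. Then $\mathrm{gap}(K)\le4e^{-c\nu}$, where $c>0$ depends only on $\varepsilon$.*

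*Proof:* Write $t=e^{2s}$ and $t_i=e^{2s_i}$, and let $P_t,E_t$ refer to the law of $u$ given $t$. By (A.2), this is an exponential family with statistic $-\Delta/2$, and $H'(s)=\nu-tE_t\Delta$. Its log normalizer $F(t)$ is convex with $F'(t)=-E_t\Delta/2$, and $\Delta$ is stochastically decreasing in $t$. In the stationary chain, the successor of $t$ is $\chi^2_\nu/\Delta$, where $\Delta\sim P_t$ is independent of the numerator.

Put $t_0=(1-\varepsilon/4)t_1$ and $D=(1+\varepsilon/2)\nu/t_1$. For $t\le t_0$, Markov's inequality and convexity give

$$P_t(\Delta\le D)\le P_{t_0}(\Delta\le D)\le e^{(t_1-t_0)D/2+F(t_1)-F(t_0)}\le e^{(t_1-t_0)(D-E_{t_1}\Delta)/2}\le e^{-\varepsilon^2\nu/16}.$$

Also $t_0D\ge(1+\varepsilon/8)\nu$. By a chi-squared tail bound, the stationary chain leaves $\{t\le t_0\}$ with conditional probability at most $2e^{-c\nu}$.

Next put $t_3=(1+\varepsilon/4)t_2$ and $D'=(1-\varepsilon/2)\nu/t_2$. In the same way, for $t\ge t_3$,

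$$P_t(\Delta\ge D')\le e^{(t_3-t_2)(E_{t_2}\Delta-D')/2}\le e^{-\varepsilon^2\nu/16}.$$

Since $t_3D'\le(1-\varepsilon/4)\nu$, the same exit bound holds for $\{t\ge t_3\}$. The two sets are disjoint, so one has probability at most $1/2$. Use its indicator as a test function. □

*Proof of Theorem 2:* By Theorem 1 it suffices to treat $K$.

(a) Every point of $\mathcal S$ has $\dot\psi>0$ or $\dot\psi+2(r-\psi)>0$. Since $\mathcal S$ is compact and convex, the minimax theorem gives $k\in[0,2]$ and $c>0$ such that $\dot\psi+k(r-\psi)\ge2c$ throughout $\mathcal S$. By (8), with $\psi_A$ and $\dot\psi_A$ evaluated at $e^s\hat\beta$,

$$kH'-H''-k^2=(2-k)Re^{2s}+p\{\dot\psi_A+k(\nu/p-\psi_A)\}-k^2\ge cp$$

for large $p$, uniformly in $s$, $X$ and $y$.

By Appendix A and Proposition B2(b), the Fisher information of $(\beta,u)$ about $s$ is at most $Cp$. Lemma 1(ii) then gives the second hypothesis of Lemma 2 with $C_2=1+C/c$. Proposition B2(a) gives the first.

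(b) Suppose that $\mathcal S$ has a point with $\dot\psi<0$. By convexity it has one with $\dot\psi<0$ and $\psi-\dot\psi/2>r$. Moving this point toward $(0,0)$, we can arrange that

$$\psi<r<\psi-\dot\psi/2.$$

These inequalities are strict, so they hold for the pair $(\psi,\dot\psi)$ of an actual instance $(A_0,z)$, of dimension $p_0$ say.

Let $(A,\hat\beta)$ be the direct sum of $\lfloor p/p_0\rfloor$ copies of $(A_0,z)$, completed by an identity block and zeros. Choose the residual so that $R=(r-\psi)p$. Then

$$H'(s)/p\to r-(r-\psi)e^{2s}-\psi_{A_0}(e^sz).$$

The limit vanishes at $s=0$, where its derivative is $-2(r-\psi)-\dot\psi>0$. Lemma 3 applies with fixed $s_1<0<s_2$ and gives the exponential bound.

Suppose instead that $\dot\psi\ge0$ on $\mathcal S$. Then $\psi_A(e^sz)$ is nondecreasing in $s$. Integrating over a unit cube around $e^sz$ shows that $m_A(e^sz)\ge c(A,z)e^{-(1+\zeta)ps}$ for $s\ge0$. Hence $\psi\le1+\zeta$ on $\mathcal S$, and $r<r_*=1+\zeta$.

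Choose an integer $j\le p$ with $d=\nu-j(1+\zeta)\in[1,2+\zeta]$. Take $A=I$, fix $R$, and let $\hat\beta$ have $j$ entries equal to $\mu$ and the others zero. Let $\mu\to\infty$. By Proposition B1(c) and dominated convergence, the density of $s$ converges to one proportional to $\exp(d\,s-Re^{2s}/2)$. Thus

$$\liminf_{\mu\to\infty}\mathrm{Var}\,s\ge\mathrm{Var}(\tfrac12\log\chi^2_d)\ge c(\zeta)>0.$$

On the other hand, $\mathcal E(s)=\mathrm{Var}(\frac12\log\chi^2_\nu)=O(1/p)$. □

## 5. Construction of a new sandwich Markov chain

Under (2), enlarging the variances $\tau_j$ by a factor $g$ incurs the prior penalty $\exp(-g\sum_j\lambda_j^2\tau_j/2)$. The move is therefore blind to the heavy tails of the prior. The action (3) preserves each $\lambda_j^2\tau_j$, and its penalty is only a power of $g$.

The multiplier of (3) is $g^p$. By (A.2), the Haar PX-DA density of $v=\log g$ is

$$f^\circ(v)\propto\frac{\exp\{-\zeta pv-\eta e^{-v}\sum_j\lambda_j\}}{|I+e^{2v}AD_\tau|^{1/2}\,\Delta(e^{2v}\tau)^{\nu/2}}.\tag{9}$$

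It is integrable because $\Delta\ge R>0$. One iteration of $\Phi^\circ$ is as follows.

1. *Draw $(\tau,\lambda)$ given the current $(\beta,\sigma^2)$.*
2. *Draw $v$ from (9).*
3. *Draw the new $(\beta,\sigma^2)$ given $(e^{2v}\tau,e^{-v}\lambda)$.*

As for $\Phi^*$, the extra draw is univariate. After one singular value decomposition of $XD_\tau^{1/2}$, each evaluation of (9) takes $O(p)$ operations. Our results count iterations with exact draws.

For a set $\mathcal G$ of values of $(\beta,\sigma^2)$, let $\mathrm{gap}_{\mathcal G}$ be the gap of the two-block sampler for $\pi$ conditioned on $\mathcal G$. The next theorem says that $\Phi^\circ$ does as well, up to a constant, as a two-block sampler confined to a neighbourhood of the least squares fit. It does not require (7).

**Theorem 3** *Fix $\kappa\ge1$ and $r>2(1+\zeta)$. There are $G>1$ and $p_0$, depending only on $(\zeta,\eta,\kappa,r)$, with the following property. Let $p\ge p_0$, $\nu\ge rp$, $X\in\mathcal D(\kappa)$ and $R>0$. Let $\mathcal G$ be any measurable set containing*

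$$\mathcal G_0=\Big\{(\beta,\sigma^2):\ \frac{2R}{3\nu}\le\sigma^2\le\frac{2GR}{\nu},\ \ \|y-X\beta\|^2\le3GR\Big\}.$$

*Then every square-integrable $f=f(\beta,\sigma^2)$ satisfies*

$$Ef^2\le2E[f^21_{\mathcal G}]+8\mathcal E^\circ(f).\tag{10}$$

*Consequently $\mathrm{gap}(K^\circ)\ge\mathrm{gap}_{\mathcal G}/10$. Moreover, the stationary chain leaves any set of positive probability disjoint from $\mathcal G_0$ with conditional probability at least $1/8$.*

*Proof:* We construct an event that is likely given any state outside $\mathcal G_0$, but unlikely given any orbit.

*Step 1: enlarging $\tau$ reduces $\Delta$.* Put $N(\tau)=\sum_j\hat\beta_j^2/(1\vee\tau_j)$. Since $\Delta(\tau)-R=\hat\beta^T(A^{-1}+D_\tau)^{-1}\hat\beta$, we have

$$N(\tau)/(1+\kappa)\le\Delta(\tau)-R\le N(\tau).$$

Given $(\beta,\sigma^2)$, the $\tau_j$ are independent with densities proportional to $\tau^{-1/2}e^{-\theta_j^2/(2\tau)}\varrho(\tau)$. The prior density $\varrho$ of $\tau_j$ is positive and continuous on $[0,1]$, and the exponential factor increases in $\tau$. Hence, uniformly in $\theta_j$ and $G\ge1$,

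$$E\Big[\frac1{1\vee G^2\tau_j}\ \Big|\ \theta_j,\ \tau_j<1\Big]\le C\int_0^1\frac{\tau^{-1/2}\,d\tau}{1\vee G^2\tau}\le\frac{4C}G,$$

where we take $C\ge1$. A term of $N$ with $\tau_j\ge1$ is multiplied by $G^{-2}$ when $\tau$ is replaced by $G^2\tau$.

Condition on the state and on all the values $1\vee\tau_j$, which determine $N(\tau)$. The conditional mean of $N(G^2\tau)$ is then at most $4CN(\tau)/G$. By Markov's inequality, from every state,

$$\Delta(G^2\tau)\le R+C'\Delta(\tau)/G\quad\text{with probability at least }1/2,\tag{11}$$

where $C'=8C(1+\kappa)$.

*Step 2: such points are rare on their orbits.* Let

$$\mathcal U=\{u:\ \Delta(G^2\tau)\le(1+C')\Delta(\tau)/G\}.$$

Since $r/2>1+\zeta$, we can fix $G>1+C'$ so large that $G^{-1-\zeta}\{G/(1+C')\}^{r/2}\ge e$.

Replace $v$ by $v+\log G$ in (9). The numerator is multiplied by at least $G^{-\zeta p}$, and the square root of the determinant by at most $G^p$. So $f^\circ(v+\log G)\ge e^pf^\circ(v)$ whenever the point of the orbit indexed by $v$ lies in $\mathcal U$. Integrating over these $v$ gives $\pi(\mathcal U\mid O^\circ)\le e^{-p}$.

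*Step 3: small $\Delta$ leads into $\mathcal G_0$.* Given $u$, we have $\sigma^2=\Delta/\chi^2_\nu$ and $\|y-X\beta\|^2\le\Delta+\sigma^2\chi^2_p$, by (A.3). If $\Delta\le GR$, the state therefore lies in $\mathcal G_0$ whenever $\nu/2\le\chi^2_\nu\le3\nu/2$ and $\chi^2_p\le\nu$. As $\nu>2p$, the probability of this event tends to one uniformly as $p\to\infty$.

*Step 4: conclusion.* Let

$$\mathcal B=\{u\in\mathcal U\}\cup\{\Delta(\tau)\le GR,\ (\beta,\sigma^2)\notin\mathcal G_0\}.$$

Steps 2 and 3 give $\pi(\mathcal B\mid O^\circ)\le1/8$ for $p\ge p_0$. If the inequality in (11) holds and $\Delta(\tau)>GR$, then $u\in\mathcal U$. So $\pi(\mathcal B\mid\beta,\sigma^2)\ge1/2$ outside $\mathcal G_0$. With $\bar f=E[f\mid O^\circ]$,

$$\tfrac12E[f^21_{\mathcal G^c}]\le E[f^21_{\mathcal B}]\le2E(f-\bar f)^2+2E[\bar f^21_{\mathcal B}]\le2\mathcal E^\circ(f)+\tfrac14Ef^2.$$

This rearranges to (10). Taking $\mathcal G=\mathcal G_0$ and $f$ an indicator gives the exit bound.

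For the gap, subtract a constant from $f$ so that $E[f\mid\mathcal G]=0$. Then

$$\mathrm{gap}_{\mathcal G}\,E[f^21_{\mathcal G}]\le E[(f-E[f\mid u])^21_{\mathcal G}]\le\mathcal E(f)\le\mathcal E^\circ(f).$$

Substitute this in (10), and use $\mathrm{Var}f\le Ef^2$ and $\mathrm{gap}_{\mathcal G}\le1$. □

## 6. Examples with an exponential gain

We now generate the data from the linear model. With strong signals and strong shrinkage, the posterior has a secondary mode in which the signals are explained as noise.

**Theorem 4** *Fix $\zeta>0$, $r\ge5+2\zeta$, $q\in(0,1]$ and $\kappa>1$. There is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0]$, there are $\mu_0,c>0$ and $\kappa_0\in(1,\kappa]$ with the following property.*

*Let $p\to\infty$ with $n/p\to r$. Let $X\in\mathcal D(\kappa)$ and $y\sim N_n(X\beta_0,I)$. Suppose that $\beta_0$ has at least $qp$ nonzero entries, all with absolute value in $[\mu,2\mu]$, where $\mu=\mu_p\ge\mu_0$. Then the following hold with probability tending to one.*

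*(a) The gaps of $\tilde K$, $K$ and $K^*$ are at most $e^{-cp}$.*

*(b) We have $\mathrm{gap}(K^\circ)\ge c$, provided that either (i) $X\in\mathcal D(\kappa_0)$, or (ii) all entries of $\beta_0$ are nonzero and $\mu\ge\mu_0\sqrt p$.*

**Remark 4** A matrix with independent $N(0,1/(4n))$ entries belongs to $\mathcal D(16)$ with probability tending to one when $r\ge5$ (Bai and Yin, 1993). So (a) and (b)(ii) give the separation for Gaussian random designs.

*Proof:* Put $\epsilon=\hat\beta-\beta_0\sim N_p(0,A^{-1})$. We work on events of probability tending to one on which $R/(n-p)\to1$ and $\|\epsilon\|^2\le2\kappa p$. Then at most $8\kappa p/\mu^2$ coordinates have $|\epsilon_j|>\mu/2$. For large $\mu_0$ it follows that $\|\hat\beta\|\le3\mu\sqrt p$, and that at least $qp/2$ coordinates have $|\hat\beta_j|\ge\mu/2$.

(a) We exhibit a valley in $H$. Write $t=\mu e^s$ and $\ell(t)=p^{-1}\log m_A(t\hat\beta/\mu)\le0$. Up to a constant, $H/p$ equals

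$$h(t)=\frac\nu p\log t-\frac{Rt^2}{2p\mu^2}+\ell(t).$$

We use three bounds on $\ell$.

First, restrict the integral defining $m_A$ to $[-1,1]^p$. For $\eta\le1$ this gives

$$\ell(1)\ge-10+\log(1-2^{-\zeta})=:-C_\zeta.$$

Second, $A\succeq I/\kappa$ bounds $m_A(z)$ by a product of one-dimensional integrals. Each is at most one, and at most $e^{-z_j^2/(8\kappa)}+\{1+|z_j|/(2\eta)\}^{-\zeta}$. So for any fixed $t_1$, and all $\eta$ below some $\eta_0(t_1)\le1$,

$$\ell(t_1)\le\frac q2\Big(\log2-\frac{t_1^2}{32\kappa}\Big).$$

Third, restrict the integral to $\prod_j[z_j-1,z_j+1]$ and apply Jensen's inequality to $\log\pi_0$, which is convex and decreasing on $[0,\infty)$. For $t\ge1$ this gives

$$\ell(t)\ge-\tfrac12+\log\{2\pi_0(1+3t)\}\ge-(1+\zeta)\log t-C_{\zeta,\eta}.$$

By the first two bounds, we can fix $t_1>1$, and then $\eta_0$, so that $r\log t_1+\ell(t_1)\le\ell(1)-3$. Since $r>1+\zeta$, the third bound gives $t_2>t_1$, depending on $\eta$, with $r\log t_2+\ell(t_2)\ge r\log t_1+3$. Take $\mu_0$ so large that $Rt_2^2/(2p\mu^2)\le1$. For large $p$ we then have

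$$h(t_1)\le\min\{h(1),h(t_2)\}-1.$$

The mean value theorem gives the hypotheses of Lemma 3 with a fixed $\varepsilon$. Theorem 1 transfers the bound from $K$ to $K^*$ and $\tilde K$.

(b) Apply Theorem 3 with the ratio $4+2\zeta$, and let $\mathcal J$ be the interval of values of $s$ allowed in $\mathcal G_0$. Since $\nu/R\to r/(r-1)\in(1,5/4)$, we have $1/(2G)\le e^{2s}\le2$ on $\mathcal J$ for large $p$. Take $\mathcal G=\{s\in\mathcal J\}$ in case (i), and $\mathcal G=\mathcal G_0$ in case (ii).

Let $T$ be the statistic of Appendix A. We show that, under $\pi(\cdot\mid\mathcal G)$, the first hypothesis of Lemma 2 holds with bounded $C_1$, and

$$\mathrm{Var}(T\mid s)\le(10+2\zeta)p\qquad(s\in\mathcal J).\tag{12}$$

This suffices. Indeed, $2(r+1)\ge12+4\zeta$, so (A.6) gives $2H'-H''-4\ge p$ for the conditioned law and large $p$. Lemma 1(ii) with $k=2$ gives $C_2=11+2\zeta$. Lemma 2 then bounds $\mathrm{gap}_{\mathcal G}$ below, and Theorem 3 finishes the proof.

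*Case (i).* For $\kappa_0$ near one, Proposition B2(a) supplies $C_1$. Put $z=e^s\hat\beta$, and let $V$ be the bounded function in Proposition B1(c).

If $\beta_{0j}=0$, then $V(z_j)\le2+2\epsilon_j^2+\epsilon_j^4$. The average $p^{-1}\sum_j(2\epsilon_j^2+\epsilon_j^4)$ has mean at most $2\kappa_0+3\kappa_0^2$. Its variance is $O(1/p)$ by the Gaussian Poincaré inequality. For $\kappa_0$ near one, it is therefore at most $5.3$ with probability tending to one.

If $\beta_{0j}\ne0$ and $|\epsilon_j|\le\mu/2$, then $|z_j|\ge\mu/(8G)^{1/2}$, so $V(z_j)\le4.2+2\zeta$ for large $\mu_0$. The remaining coordinates contribute at most $0.2p$ for large $\mu_0$.

Hence $\sum_jV(z_j)\le(9.7+2\zeta)p$ for all $s\in\mathcal J$. Proposition B2(c) gives (12).

*Case (ii).* On $\mathcal G_0$ we have $\|\beta-\beta_0\|\le C\sqrt p$, with $C$ independent of $\mu$. For large $\mu_0$, therefore, $\min_j|\theta_j|\ge\mu/(8G)^{1/2}\to\infty$.

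Given $s$, the vector $\theta$ has density proportional to $e^{-U}$ on an ellipsoid centred at $z=e^s\hat\beta$, where $U=Q/2-\sum_j\log\pi_0(\theta_j)$ and $Q=(\theta-z)^TA(\theta-z)$. On this ellipsoid the first two derivatives of $\log\pi_0$ are uniformly $o(1)$. Thus $\nabla^2U\succeq(1-o(1))A$.

By (A.4), the Fisher information of $u$ about $\theta$ is diagonal with entries

$$\mathrm{Var}(\theta_j/\tau_j\mid\theta_j)\le2(1+\zeta)/\theta_j^2=o(1).$$

Lemma 1(i) gives $C_1\le2$ for large $p$.

The divergence theorem on the ellipsoid gives $E[(\theta-z)^T\nabla U\mid s]\le p$. Hence $E[Q\mid s]\le(1+o(1))p$. The function $\psi_0$ in (A.4) has derivative $o(1)$ there, so the Brascamp–Lieb inequality yields

$$\mathrm{Var}\Big(Q+\sum_j\psi_0(\theta_j)\ \Big|\ s\Big)\le(4+o(1))E[Q\mid s]+o(p).$$

Adding the conditional variance given $\theta$, which is at most $2(1+\zeta)p$, we get $\mathrm{Var}(T\mid s)\le(6+2\zeta+o(1))p$. This proves (12). □

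## References

Armagan, A., Dunson, D. B. and Lee, J. (2013). Generalized double Pareto shrinkage. *Statistica Sinica* **23** 119–143.

Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Annals of Probability* **21** 1275–1294.

Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis* **276** 2582–2588.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis* **22** 366–389.

Bruna, J. and Han, J. (2024). Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745.

Cui, J. and Qin, Q. (2025). Convergence analysis of data augmentation algorithms in Bayesian lasso models with log-concave likelihoods. arXiv:2512.20041.

Hobert, J. P. and Marchev, D. (2008). A theoretical comparison of the data augmentation, marginal augmentation and PX-DA algorithms. *Annals of Statistics* **36** 532–554.

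Hobert, J. P., Roy, V. and Robert, C. P. (2011). Improving the convergence properties of the data augmentation algorithm with an application to Bayesian mixture modeling. *Statistical Science* **26** 332–351.

Holley, R. and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics* **46** 1159–1194.

Jin, R. and Tan, A. (2021). Fast Markov chain Monte Carlo for high-dimensional Bayesian regression models with shrinkage priors. *Journal of Computational and Graphical Statistics* **30** 632–646.

Khare, K. and Hobert, J. P. (2011). A spectral analytic comparison of trace-class data augmentation algorithms and their sandwich variants. *Annals of Statistics* **39** 2585–2606.

Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.

Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* **81** 27–40.

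Liu, J. S. and Wu, Y. N. (1999). Parameter expansion for data augmentation. *Journal of the American Statistical Association* **94** 1264–1274.

Montanari, A. and Wu, Y. (2024). Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550.

Pal, S., Khare, K. and Hobert, J. P. (2017). Trace class Markov chains for Bayesian inference with generalized double Pareto shrinkage priors. *Scandinavian Journal of Statistics* **44** 307–323.

Qin, Q. (2025). On spectral gap decomposition for Markov chains. arXiv:2504.01247.

Rajaratnam, B. and Sparks, D. (2015). MCMC-based inference in the era of big data: a fundamental analysis of the convergence complexity of high-dimensional chains. arXiv:1508.00947.

Rajaratnam, B., Sparks, D., Khare, K. and Zhang, L. (2019). Uncertainty quantification for modern high-dimensional regression via scalable Bayesian methods. *Journal of Computational and Graphical Statistics* **28** 174–184.

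Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electronic Communications in Probability* **2** 13–25.

Zhang, L., Khare, K. and Xing, Z. (2019). Trace class Markov chains for the Normal-Gamma Bayesian shrinkage model. *Electronic Journal of Statistics* **13** 166–207.

## Appendix A. Densities and identities

The posterior density of $(\beta,s,u)$ is proportional to

$$e^{(\nu+p)s}\exp\Big\{-\frac{e^{2s}}2\big(\|y-X\beta\|^2+2\xi+\beta^TD_\tau^{-1}\beta\big)\Big\}\prod_j\tau_j^{-1/2}\lambda_j^{1+\zeta}e^{-\lambda_j^2\tau_j/2-\eta\lambda_j}.\tag{A.1}$$

Put $A=X^TX$ and $\Delta=\Delta(\tau)=2\xi+y^T(I+XD_\tau X^T)^{-1}y$. Integrating out $\beta$ gives

$$\pi(s,u)\propto e^{\nu s-e^{2s}\Delta/2}\,|I+AD_\tau|^{-1/2}\prod_j\lambda_j^{1+\zeta}e^{-\lambda_j^2\tau_j/2-\eta\lambda_j}.\tag{A.2}$$

Given $(s,u)$, the vector $\beta$ is normal with mean $(A+D_\tau^{-1})^{-1}X^Ty$ and covariance $\sigma^2(A+D_\tau^{-1})^{-1}$. Consequently, given $u$,

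$$\Delta/\sigma^2\sim\chi^2_\nu,\qquad\big(\|y-X\beta\|^2+2\xi+\beta^TD_\tau^{-1}\beta-\Delta\big)/\sigma^2\sim\chi^2_p.\tag{A.3}$$

Given $(\beta,s)$, the pairs $(\tau_j,\lambda_j)$ are independent, and $\lambda_j\sim\mathrm{Gamma}(1+\zeta,\eta+|\theta_j|)$. Given also $\lambda_j$, the variable $\theta_j^2/\tau_j$ is inverse Gaussian with mean and variance both equal to $\lambda_j|\theta_j|$. With $\psi_0(t)=(1+\zeta)|t|/(\eta+|t|)$, it follows that

$$E[\theta_j^2/\tau_j\mid\theta_j]=\psi_0(\theta_j),\qquad\mathrm{Var}(\theta_j^2/\tau_j\mid\theta_j)=\psi_0(\theta_j)+\frac{\psi_0(\theta_j)^2}{1+\zeta}\le2(1+\zeta).\tag{A.4}$$

Now let $X$ have full column rank. For $z\in\mathbb R^p$ put

$$Q=(\theta-z)^TA(\theta-z),\qquad T=Q+\sum_j\theta_j^2/\tau_j.$$

Let $\Pi_{A,z}$ be the law of $(\theta,u)$ whose density with respect to the prior is proportional to $e^{-Q/2}$. This is the posterior given $s$ when $z=e^s\hat\beta$.

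For fixed $(\beta,u)$, the statistic $T$ is proportional to $e^{2s}$, and (A.1) depends on $s$ through $\exp\{(\nu+p)s-Re^{2s}/2-T/2\}$. So the Fisher information of $(\beta,u)$ about $s$ is $\mathrm{Var}(T\mid s)$. Differentiating under the integral gives, with moments under $\Pi_{A,z}$,

$$p\,\psi_A(z)=ET-p,\qquad p\,\dot\psi_A(z)=2ET-\mathrm{Var}\,T,\tag{A.5}$$

and

$$2H'(s)-H''(s)=2(\nu+p)-\mathrm{Var}(T\mid s).\tag{A.6}$$

Both (A.6) and the formula for the Fisher information remain valid when $s$ is restricted to an interval and $\beta$ to a set not depending on $s$.

## Appendix B. The posterior at fixed variance

Write $E_x$ and $\mathrm{Var}_x$ for moments under the scalar law $\Pi_{1,x}$. The function $\log\pi_0$ is Lipschitz with constant $\ell_0=(1+\zeta)/\eta$.

**Proposition B1** *There are $C_0,\gamma_0\in(0,\infty)$, depending only on $(\zeta,\eta)$, such that the following hold.*

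*(a) For all $x$, $\mathrm{Var}_xf(\theta)\le C_0E_xf'(\theta)^2$. In particular $L\le C_0$.*

*(b) For all $x$, $E_x\mathrm{Var}_x(f(\theta)\mid u)\ge\gamma_0\mathrm{Var}_xf(\theta)$.*

*(c) The function $V(x)=\mathrm{Var}_xT$ is continuous and satisfies $V(x)\le2+x^2+x^4/4$. As $|x|\to\infty$,*

$$E_xT\to2+\zeta,\qquad V(x)\to4+2\zeta,\qquad m_1(x)/\pi_0(x)\to\sqrt{2\pi}.$$

*In particular, $V$ is bounded and uniformly continuous.*

*Proof:* (a) Average $\log\pi_0$ over a moving window of half-width $2\ell_0$. The average differs from $\log\pi_0$ by at most $\ell_0^2$, and its second derivative is at most $1/2$. So the log density of $\theta$ is within $\ell_0^2$ of a function with second derivative at most $-1/2$. The Brascamp–Lieb inequality and the bounded perturbation principle of Holley and Stroock (1987) give $C_0=2e^{2\ell_0^2}$.

(b) By symmetry take $x\ge0$, and consider the scalar two-block chain. The law of $\tau$ given $\theta$ increases stochastically in $|\theta|$. So $P(\tau\ge1\mid\theta)$ is bounded below by a positive constant.

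Given $\tau$, the next state is $ax+a^{1/2}Z$, where $a=\tau/(1+\tau)$ and $Z\sim N(0,1)$. If $\tau\ge1$ and $2^{-1/2}\le Z\le1$, this state lies in $[(x+1)/2,\,x+1]$. For $t$ in that interval,

$$\pi(\tau\mid\theta=t)\ge\frac{\pi_0(x+1)}{\pi_0(t)}\,\pi(\tau\mid\theta=x+1)\ge2^{-1-\zeta}\,\pi(\tau\mid\theta=x+1).$$

The two-step kernel thus satisfies Doeblin's condition with a constant independent of $x$. For a reversible chain, the resulting total variation rate bounds the operator norm (Roberts and Rosenthal, 1997).

(c) Continuity is clear. The density of $\theta-x$ at $t$ is proportional to $e^{-t^2/2}\pi_0(x+t)/\pi_0(x)$. The ratio is at most $e^{\ell_0|t|}$ and tends to one as $|x|\to\infty$. Dominated convergence and (A.4) give the three limits.

Next, $\psi_1(x)=x(x-E_x\theta)$ and $\partial_xE_x\theta=\mathrm{Var}_x\theta$. By (A.5),

$$V(x)=2+2\psi_1(x)-x\psi_1'(x)=2-xE_x\theta+x^2\mathrm{Var}_x\theta.$$

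Given $\tau$, we have $\theta\sim N(ax,a)$ with $0<a<1$. Hence $xE_x\theta\ge0$ and $\mathrm{Var}_x\theta\le1+x^2/4$. □

**Proposition B2** *Assume (7). The following hold under $\Pi_{A,z}$ for every $p$, every $\kappa^{-1}I\preceq A\preceq I$ and every $z$.*

*(a) $\mathrm{Var}f(\theta)\le(\gamma_0\delta)^{-1}E\,\mathrm{Var}(f(\theta)\mid u)$.*

*(b) $ET\le Cp$ and $\mathrm{Var}\,T\le Cp$, where $C$ depends only on $(\zeta,\eta,\kappa)$.*

*(c) For each $\varepsilon>0$ there is $\kappa_0=\kappa_0(\zeta,\eta,\varepsilon)>1$ such that $\mathrm{Var}\,T\le\sum_jV(z_j)+\varepsilon p$ whenever $\kappa\le\kappa_0$.*

*Proof:* We use the decomposition of Bauerschmidt and Bodineau (2019). Put $J=I-A$ and $\omega=1-\kappa^{-1}$, so that $0\preceq J\preceq\omega I$. Let

$$w=J^{1/2}(\theta-z)+Z,\qquad x=z+J^{1/2}w,$$

where $Z\sim N_p(0,I)$ is independent of $(\theta,u)$. Given $w$, the pairs $(\theta_j,u_j)$ are independent with laws $\Pi_{1,x_j}$.

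The Fisher information of $(\theta,u)$ about $w$ is $\mathcal I=J^{1/2}\mathrm{Cov}(\theta\mid w)J^{1/2}\preceq(1-\delta)I$. The negative log density of $w$ has Hessian $I-\mathcal I\succeq\delta I$. By Lemma 1(i), every $F=F(\theta,u)$ satisfies

$$\mathrm{Var}F\le\delta^{-1}E\,\mathrm{Var}(F\mid w).\tag{B.1}$$

(a) Given $w$, the two-block operator is a tensor product of positive scalar operators, each with gap at least $\gamma_0$. Hence

$$E\,\mathrm{Var}(f\mid u)\ge E\,\mathrm{Var}(f\mid u,w)\ge\gamma_0E\,\mathrm{Var}(f\mid w).$$

Now apply (B.1).

(b) Integration by parts gives $EQ\le p+\ell_0(\kappa p\,EQ)^{1/2}$, so $EQ\le(2+\kappa\ell_0^2)p$. With (A.4), this bounds $ET$. Next write

$$T=\sum_j\Big\{(\theta_j-x_j)^2+\frac{\theta_j^2}{\tau_j}\Big\}+\Big[2(x-z)^T(\theta-z)-(\theta-z)^TJ(\theta-z)-\|x-z\|^2\Big].$$

Given $w$, the first sum has variance $\sum_jV(x_j)$. The gradient in $\theta$ of the bracketed term is $2J^{1/2}Z$. By Proposition B1(a) and tensorization, the expected conditional variance of that term is at most $4C_0\omega p$. So (B.1) yields

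$$\mathrm{Var}\,T\le\delta^{-1}\Big\{\Big(E\sum_jV(x_j)\Big)^{1/2}+(4C_0\omega p)^{1/2}\Big\}^2.\tag{B.2}$$

Since $V$ is bounded, (b) follows.

(c) Since $V$ is bounded and uniformly continuous, $V(x_j)\le V(z_j)+\varepsilon/2+C_\varepsilon(x_j-z_j)^2$. Moreover,

$$E\|x-z\|^2\le\omega^2\kappa\,EQ+\omega p.$$

Substitute these bounds in (B.2). As $\kappa\downarrow1$, we have $\omega\to0$ and $\delta\to1$, which gives the claim. □
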